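# Signed Joint Mirror Procedure: Finite Sample False Discovery Rate Control within O(1) Discoveries of the Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mediation and replicability analyses test, for each of many features, a composite null hypothesis built from $K$ p-values. The joint mirror procedure controls the false discovery rate (FDR) in finite samples, but it counts each false discovery once for every null component. Inclusion–exclusion removes this bias by giving some controls negative weights, and the optional stopping argument behind mirror and knockoff methods then fails. We prove an optional stopping inequality for signed controls, in which the usual offset $+1$ is replaced by a random, nearly geometric offset. It yields the signed joint mirror (SJM) procedure. Under independence and a symmetry condition, SJM controls the FDR in finite samples for every partial conjunction hypothesis, and more generally for every monotone loss on the set of null components. Under a margin condition and with a ranking learned at the parametric rate, its expected number of discoveries falls short of that of the local FDR oracle by at most a constant. A converse shows that no valid procedure whose number of discoveries has variance of the order of its mean can do better by more than a constant.

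## 1 Introduction

Suppose that each of $m$ features carries $K$ p-values, and that a feature is of interest only if enough of its component hypotheses are false. In mediation analysis $K=2$, and both the exposure–mediator and the mediator–outcome effects must be present. In replicability analysis the effect must be present in all $K$ studies, or in a specified number of them (Benjamini and Heller, 2008). The difficulty is that the null hypothesis is a union of configurations whose proportions are unknown.

One line of work estimates the composition of the null from the data. It includes local FDR methods (Sun and Cai, 2007; Heller and Yekutieli, 2014) and the mediation tests of Dai et al. (2022) and Liu et al. (2022). Recently, Liu and Lin (2026) estimated the error of a cubic rejection region by an alternating sum of cell counts, proved minimax properties of this estimator, and extended it to partial conjunctions. The FDR guarantees available for these methods are asymptotic.

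A second line obtains finite sample guarantees from upper bounds on the number of false discoveries (Bogomolov and Heller, 2018; Wang et al., 2022; Dai and Zheng, 2023; Tran and Leung, 2025). Our starting point is the joint mirror (JM) procedure of Deng, He and Zhang (2023), which builds on Barber and Candès (2015) and Lei and Fithian (2018). It reflects the rejection region in each coordinate and counts the points in the $K$ reflections. A feature with $\kappa$ null components is therefore counted $\kappa$ times. Deng et al. formalize this through a modified FDR (mFDR), and ask for a less conservative finite sample procedure for partial conjunctions.

We ask how many discoveries a finite sample guarantee has to cost. The overcounting costs a fixed fraction of them. It can be removed by inclusion–exclusion, but no constant offset makes the resulting stopping rule valid for all $K$ (Example 1). A confidence margin for the signed count would be at least of the order of its standard deviation, which is the square root of the number of discoveries. We show that a bounded cost suffices. The contributions are as follows.

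- *Optional stopping with signed controls.* Theorem 1 extends the inequality behind the knockoff filter to controls of both signs. It permits heterogeneous nulls and adaptive unmasking, and uses no concentration bound.
- *Finite sample control for every monotone loss.* The mirror weights are the Möbius transform of the loss. The mFDR gives back the JM procedure, and indicator losses give procedures for all partial conjunctions (Theorem 2). As a by-product, the adaptive JM variants control the mFDR, which Deng et al. observed in simulations.
- *Bounded regret.* If the oracle makes $n^*$ discoveries on average and the local FDR is estimated with uniform error $\delta$, then SJM makes at least $n^*-C(1+n^*\mathbb E\delta^2)$ on average (Theorem 4). The constant does not depend on $m$ or $n^*$. Theorem 3 gives a converse. We are not aware of an earlier bound of constant order for these composite nulls.

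Section 2 introduces the procedure and states its validity. Section 3 compares it with the oracle, and Section 4 discusses limitations. All proofs are in the supplement that follows Section 4.

## 2 Methodology

### 2.1 Basic setups

For $i\in[m]$ we observe $\mathbf p_i\in[0,1]^K$. Let $\mathcal S_{0i}\subseteq[K]$ be the set of null components of feature $i$. A *loss* is a function $c:2^{[K]}\to\{0\}\cup[1,\infty)$ that is nondecreasing under inclusion, with $c(\emptyset)=0<c([K])$. Put $c_i=c(\mathcal S_{0i})$. Given $q\in(0,1)$, we seek a large set $\widehat{\mathcal S}\subseteq[m]$ with

$$
\mathrm{FDR}_c(\widehat{\mathcal S})=\mathbb E\left\{\frac{\sum_{i\in\widehat{\mathcal S}}c_i}{|\widehat{\mathcal S}|\vee1}\right\}\le q .
$$

The loss $\mathbf 1(N\neq\emptyset)$ gives the FDR for simultaneous signals. The loss $\mathbf 1(|N|\ge\kappa)$ gives the FDR for the partial conjunction null that at least $\kappa$ components are null. The loss $|N|$ gives the mFDR.

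Let $D(\mathbf p)=\{k:p_k>1/2\}$, and let $\tilde{\mathbf p}$ have coordinates $\min(p_k,1-p_k)$. The pair $(\tilde{\mathbf p},D(\mathbf p))$ determines $\mathbf p$. Throughout, no p-value equals $1/2$, almost surely.

**Assumption 1.** There are random sets $N_i\supseteq\mathcal S_{0i}$, possibly defined on an enlarged probability space, such that the pairs $(\mathbf p_i,N_i)$ are independent and, given $(\tilde{\mathbf p}_i,N_i)$, the set $D(\mathbf p_i)$ is uniformly distributed on the subsets of $N_i$.

For independent features, the assumption holds in each of the following cases and for mixtures of them.

(i) Each null p-value is symmetric about $1/2$ given the other components, and the non-null p-values are below $1/2$. Here $N_i=\mathcal S_{0i}$, and the components may be dependent. This is the model in Theorem 4 of Deng et al. (2023).

(ii) The components are independent, the null p-values are uniform, and the non-null p-values have nonincreasing densities, as for z-tests. Such a density $f$ is the sum of the symmetric function $\min\{f(x),f(1-x)\}$ and a nonnegative function supported on $[0,1/2)$. We let $N_i$ consist of the components drawn from the symmetric part.

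### 2.2 Signed mirror regions

Call $\mathcal R=\{\mathbf p:c(D(\mathbf p))=0\}$ the *rejection side*. For $T\subseteq S\subseteq[K]$ with $c(T)=0$, define

$$
\Lambda(S,T)=\sum_{N:\,T\subseteq N\subseteq S}(-1)^{|S\setminus N|}c(N),\qquad
\omega=\max_S\sum_{T\subseteq S:\,c(T)=0}|\Lambda(S,T)| .
$$

Then $\omega\ge1$, and $\Lambda(S,T)=0$ whenever $c(S)=0$. The three main cases are given below. In the first two, $\omega=1$ and $\mathcal R$ consists of the vectors with all coordinates below $1/2$.

| Loss $c(N)$ | Nonzero weights |
|---|---|
| $\lvert N\rvert$ | $\Lambda(S,\emptyset)=1$ for $\lvert S\rvert=1$ |
| $\mathbf 1(N\ne\emptyset)$ | $\Lambda(S,\emptyset)=(-1)^{\lvert S\rvert-1}$ for $S\neq\emptyset$ |
| $\mathbf 1(\lvert N\rvert\ge\kappa)$ | $\Lambda(S,T)=(-1)^{\lvert S\rvert-\kappa}\binom{\lvert S\rvert-\lvert T\rvert-1}{\kappa-\lvert T\rvert-1}$ for $\lvert T\rvert<\kappa\le\lvert S\rvert$ |

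Each feature receives a *masked vector* $Z_i$ and a *label* $Y_i\in\{-1,0,1\}$, using independent randomization. Let $S=D(\mathbf p_i)$.

- Choose a set $T\subseteq S$ with $c(T)=0$ with probability $|\Lambda(S,T)|/\omega$. Obtain $Z_i$ by replacing $p_{ki}$ with $1-p_{ki}$ for $k\in S\setminus T$, and put $Y_i=\operatorname{sign}\Lambda(S,T)$.
- With the remaining probability, put $Z_i=\mathbf p_i$ and $Y_i=0$.

The initial masked set is $\mathcal M_0=\{i:Z_i\in\mathcal R\}$. Its members are *candidates* if $Y_i=0$, and positive or negative *controls* otherwise. For the first two losses in the table this construction is deterministic. For the first, the controls are exactly the points in the $K$ mirror regions of the JM procedure.

**Lemma 1.** *Under Assumption 1, almost surely on $\{Z_i\in\mathcal R\}$,*

$$
\omega\,\mathbb E(Y_i\mid Z_i)=\mathbb E\{c(N_i)\mathbf 1(Y_i=0)\mid Z_i\}
\quad\text{and}\quad \mathbb P(Y_i=0\mid Z_i)\ge2^{-K}.
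$$

*In particular,*

$$
c_i\,\mathbb P(Y_i=0\mid Z_i)\le\omega\,\mathbb E(Y_i\mid Z_i). \tag{1}
$$

An *unmasking rule* removes one feature at a time, producing $\mathcal M_0\supset\mathcal M_1\supset\cdots\supset\emptyset$. Each choice may depend on $\mathbf Z=(Z_1,\dots,Z_m)$, on the pairs $(Y_i,\mathbf p_i)$ of the features already removed, and on independent randomness.

Let $R_t$, $A_t$ and $B_t$ count the candidates, positive controls and negative controls in $\mathcal M_t$. Lemma 1 suggests estimating the total loss of the candidates by $\omega(A_t-B_t)$. This estimate cannot simply be substituted into the usual stopping rule.

**Example 1.** Take $c(N)=\mathbf 1(N\ne\emptyset)$. Stop when $a+A_t-B_t\le qR_t$ for a constant $a$, and reject the remaining candidates. If $a=1$, $K=m=2$ and all p-values are independent and uniform, there is one candidate and one negative control with probability $1/8$. The FDR is therefore at least $1/8$ for every $q$.

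For general $a$, take $m_1$ features with one uniform component and all other components below $1/2$. Add $m_2$ global nulls, and unmask these first in a fixed order. As $K\to\infty$ their labels become independent fair signs. For large $m_2$, some partial sum of these signs is below $-a-m_1$ with probability near one. The rule then stops with the first $m_1$ features still masked, and these include a candidate with probability $1-2^{-m_1}$. Hence the supremum of the FDR over $K$ and $m$ is one.

### 2.3 Signed joint mirror procedure

Fix a function $\varphi\ge0$; the main case is $\varphi=0$. For $j=0,1,\dots$, define

$$
\tau_j=\min\{t:\ \omega(A_t-B_t+2j+1)+\varphi(R_t)\le qR_t\},\qquad
\widehat{\mathcal S}_j=\{i\in\mathcal M_{\tau_j}:Y_i=0\},
$$

$$
w_j=\frac1\omega\,\frac{B_{\tau_j}!}{(B_{\tau_j}-j)!}\,\frac{A_{\tau_j}!}{(A_{\tau_j}+j+1)!}. \tag{2}
$$

We put $w_j=0$ if $j>B_{\tau_j}$. If $\tau_j=\infty$, we put $w_j=0$ and $\widehat{\mathcal S}_j=\emptyset$. The sets $\widehat{\mathcal S}_j$ decrease with $j$.

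The weights come from a geometric series, a familiar device for estimating reciprocals (e.g., Moka et al., 2019). If $A$ and $B$ were independent Poisson counts with means $a>b$, the factorial ratio in (2) would have mean at most $b^j/a^{j+1}$, and these numbers sum to $1/(a-b)$. The next theorem shows that the expansion survives optional stopping when each term is stopped at its own time.

**Theorem 1 (Optional stopping with signed controls).** *Suppose that the triples $(\mathbf p_i,Z_i,Y_i)$ are independent, and that (1) holds on $\{Z_i\in\mathcal R\}$ for some numbers $c_i\ge0$. For every unmasking rule,*

$$
\mathbb E\Big(\sum_{j\ge0}w_j\sum_{i\in\widehat{\mathcal S}_j}c_i\Big)\le1 .
$$

When there are no negative controls and $\omega=1$, only $w_0=1/(1+A_{\tau_0})$ is nonzero. For indicator losses we then recover the bound on the ratio of false discoveries to one plus the number of controls that underlies the knockoff filter.

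> **Algorithm 1: Signed Joint Mirror Procedure.**
>
> **Input:** p-values, a loss $c$, a level $q$, an unmasking rule and a function $\varphi\ge0$.
>
> **Initialization:** Construct $(Z_i,Y_i)$ for $i\in[m]$.
>
> **Search Step:** Unmask the features and record $\widehat{\mathcal S}_j$ and $w_j$. Select $J$ in one of two ways.
>
> - *Randomized version.* Draw $U\sim\mathrm{Unif}(0,1)$, and let $J$ be the first $j$ with $q\sum_{l\le j}|\widehat{\mathcal S}_l|\,w_l\ge U$.
> - *Derandomized version.* Let $J$ be the first $j$ with $q\,|\widehat{\mathcal S}_j|\sum_{l\le j}w_l\ge1$.
>
> **Output:** $\widehat{\mathcal S}=\widehat{\mathcal S}_J$, or $\emptyset$ if there is no such $j$.

**Theorem 2 (Finite sample control).** *Under Assumption 1, or more generally under the conditions of Theorem 1, both versions of the SJM procedure satisfy $\mathrm{FDR}_c\le q$.*

Up to a factor $m$, Theorem 1 says that the variables $\sum_jw_j\mathbf 1(i\in\widehat{\mathcal S}_j)$ are e-values in the averaged sense of Wang and Ramdas (2022) and Ren and Barber (2024). The step from Theorem 1 to Theorem 2 follows their argument and the stochastic rounding idea of Xu and Ramdas (2023). Soloff (2026) uses a random offset in a knockoff filter for a different purpose, control of the boundary FDR.

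For $c(N)=|N|$ and $\varphi=0$, there are no negative controls, and both versions reduce to the JM procedure. Deng et al. (2023, Theorem 2) prove mFDR control when the rejection regions depend only on the projected p-values. The following result also covers their kernel-based rules JM.Product and JM.EmptyPoset.

**Corollary 1.** *Suppose that the null vectors are independent of each other and of the non-null vectors, and are conditionally mirror conservative in the sense of Deng et al. (2023). Then the JM procedure controls the mFDR at level $q$ for every unmasking rule.*

## 3 Comparison with the Oracle

### 3.1 Oracle procedure

In this section the triples $(\mathcal S_{0i},N_i,\mathbf p_i)$ are i.i.d., and Assumption 1 holds given the sets $\mathcal S_{0i}$. Their law may depend on $m$. Define

$$
\ell(\mathbf p)=\mathbb E\{c(N_1)\mid\mathbf p_1=\mathbf p\},\qquad G(t)=m\,\mathbb P\{\ell(\mathbf p_1)\le t\}.
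$$

Outside $\mathcal R$ we have $\ell\ge1$, because $N_1\supseteq D(\mathbf p_1)$. On $\mathcal R$, Lemma 1 shows that $\ell$ is determined by the law of $\mathbf p_1$. In case (i) of Section 2.1 with an indicator loss, $\ell$ is exactly the local FDR. In general it is the local FDR obtained by counting the symmetric part of each alternative as null.

**Assumption 2.** There are $\eta>0$ and $t^*\in[q+2\eta,1-2\eta]$ such that $n^*:=G(t^*)>0$,

$$
\mathbb E\big[\{\ell(\mathbf p_1)-q\}\mathbf 1\{\ell(\mathbf p_1)\le t^*\}\big]=0,
$$

and

$$
\eta\,|t-t^*|\le\frac{|G(t)-n^*|}{n^*}\le\frac{|t-t^*|}{\eta}\qquad\text{whenever }|t-t^*|\le\eta .
$$

The oracle rejects $\{i:\ell(\mathbf p_i)\le t^*\}$ and makes $n^*$ discoveries on average. The last display is a margin condition at its threshold. It is stated relative to $n^*$, so it allows $n^*/m\to0$. For a fixed law it holds, with $\eta$ independent of $m$, if $t^*\in(q,1)$ and $\ell(\mathbf p_1)$ has a positive continuous density near $t^*$.

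The oracle is optimal under a constraint on the ratio of expected loss to expected discoveries (Sun and Cai, 2007). Under an FDR constraint it can be beaten by highly variable rules, such as rejecting everything with probability $q$ (Heller and Rosset, 2021; Nie and Wu, 2023). The next theorem shows that high variability is the only way to gain more than a constant.

**Theorem 3 (Upper bound).** *Let Assumption 2 hold. Let $\widehat{\mathcal S}$ be any procedure that has $\mathrm{FDR}_c\le q$ whenever Assumption 1 holds; it may be tailored to the law of $\mathbf p_1$. If $\mathbb E|\widehat{\mathcal S}|>0$, then*

$$
\mathbb E|\widehat{\mathcal S}|\le n^*+\frac{1}{t^*-q}\left(2+6\,\frac{\operatorname{var}|\widehat{\mathcal S}|}{\mathbb E|\widehat{\mathcal S}|}\right).
$$

**Remark 1.** Let $n^*$, $t^*$ and $\ell$ refer to the loss $\mathbf 1(N\neq\emptyset)$. Let $E$ be the oracle region for the loss $|N|$, and put $n'=m\mathbb P(\mathbf p_1\in E)$. Taking expectations over $\{\mathbf p_1\in E\}$ in $t^*-q=(t^*-\ell)+(\ell-|N_1|)+(|N_1|-q)$ gives

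$$
n^*-n'\ge\frac{m\,\mathbb E\{(|N_1|-1)_+\mathbf 1(\mathbf p_1\in E)\}}{t^*-q}.
$$

For a fixed law, controlling the mFDR in place of the FDR therefore costs order $m$ discoveries whenever features with several null components can fall in $E$.

### 3.2 Feasible unmasking rule

Let $\hat\ell_i$ be any estimate of $\ell(Z_i)$ computed from $\mathbf Z$. Unmask the features in decreasing order of $\hat\ell_i$, breaking ties by index, and put

$$
\delta=\max_{i\in\mathcal M_0}|\hat\ell_i-\ell(Z_i)|,
$$

with $\delta=0$ if $\mathcal M_0$ is empty. By Theorem 2, the procedure is valid however large $\delta$ is.

**Theorem 4 (Bounded regret).** *Under Assumption 2 there is a constant $C$, depending only on $(K,c,q,\eta)$, such that the following hold.*

*(a) The randomized SJM procedure with $\varphi=0$ satisfies*

$$
\mathbb E|\widehat{\mathcal S}|\ge n^*-C(1+n^*\mathbb E\delta^2), \tag{3}
$$

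$$
\mathbb E|\{i\in\widehat{\mathcal S}:c_i=0\}|\ge(1-q)n^*-C(1+n^*\mathbb E\delta^2), \tag{4}
$$

$$
\mathbb E(|\widehat{\mathcal S}|-n^*)^2\le C\{1+n^*+(n^*)^2\,\mathbb E\delta^2\}. \tag{5}
$$

*(b) The derandomized procedure with $\varphi(r)=\log^2(1+r)$ satisfies (3) and (4) with an additional term $C\log^2(2+n^*)$ subtracted from each right-hand side.*

Suppose that $n^*\to\infty$ and $\mathbb E\delta^2=O(1/n^*)$. By (5), the number of discoveries of the randomized procedure has variance at most of the order of its mean. By (3) and Theorem 3, it is within $O(1)$ expected discoveries of the best valid procedure with that property. In case (i) with an indicator loss, the oracle makes $(1-q)n^*$ true discoveries on average, so (4) bounds the loss in true discoveries as well.

**Example 2.** Let $f_0\equiv1$, and let $f_1,\dots,f_L$ be the p-value densities of two-sided z-tests with distinct known positive effect sizes. Suppose that $\mathbf p_1$ has density

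$$
\sum_{\mathbf l\in\{0,\dots,L\}^K}\vartheta_{\mathbf l}\prod_{k}f_{l_k}(p_k),
$$

where the proportions $\vartheta_{\mathbf l}>0$ are fixed and unknown. The folded densities $f_l(x)+f_l(1-x)$ grow at different rates as $x\to0$. They are thus linearly independent, and so are their tensor products. Hence there are bounded functions $\psi_{\mathbf l}$ with $\mathbb E\psi_{\mathbf l}(\tilde{\mathbf p}_1)=\vartheta_{\mathbf l}$ for all values of the proportions.

Put $\hat\vartheta_{\mathbf l}=\max\{m^{-1},m^{-1}\sum_i\psi_{\mathbf l}(\tilde{\mathbf p}_i)\}$, which is a function of $\mathbf Z$. The function $\ell$ is a weighted average of known functions with values in $[0,c([K])]$, with weights proportional to $\vartheta_{\mathbf l}\prod_kf_{l_k}(p_k)$. The plug-in estimate therefore has

$$
\delta\le4c([K])\max_{\mathbf l}|\hat\vartheta_{\mathbf l}/\vartheta_{\mathbf l}-1|,
$$

and $\mathbb E\delta^2=O(1/m)$. Under Assumption 2, this data-driven procedure has bounded regret as $m\to\infty$. It remains valid under Assumption 1 if the working model is wrong.

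## 4 Discussions

Under the conditions of Section 3, exact FDR control for a composite null costs a bounded number of discoveries, plus a term quadratic in the error of the ranking.

The conditional mirror conservatism of Deng et al. (2023) would not suffice for this conclusion. Take $K=2$. Suppose that, given $\tilde{\mathbf p}$, the patterns $\emptyset,\{1\},\{2\},\{1,2\}$ have probabilities proportional to $(s+1,1,1,1)$ with $s\ge1$. In case (i), the local FDR on the rejection side is $1/(s+1)$. The same vector is the sum of $(1,1,0,0)$, $(1,0,1,0)$, $(0,0,0,1)$ and $(s-1,0,0,0)$. The first three are mirror conservative nulls, and under this decomposition the local FDR is $2/(s+1)$. The data cannot distinguish the two models.

The cut at $1/2$ can be moved to any $\lambda\in(1/2,1)$. Reflect a p-value $p>\lambda$ to $\lambda(1-p)/(1-\lambda)$, and modify Assumption 1 so that each component in $N_i$ exceeds $\lambda$ independently with probability $1-\lambda$. If $\Lambda(S,T)$ is multiplied by $\{\lambda/(1-\lambda)\}^{|S\setminus T|}$, Lemma 1 holds by the same calculation. The theorems follow with constants that also depend on $\lambda$. For independent components with uniform nulls and alternatives supported on $[0,\lambda)$, the benchmark is then the true local FDR oracle.

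Several limitations remain. The features must be independent. The constant $C$ has not been optimized, and the proof gives one that grows exponentially with $K$. The randomized search can end without selecting any $J$; in Theorem 4(a) this has probability $O(1/n^*+\mathbb E\delta^2)$, but it may matter when discoveries are few. We have not studied the procedure numerically.

## Supplement: Proofs of the Theoretical Results

### S.1 Finite sample control

**Proof of Lemma 1.** Condition on $(\tilde{\mathbf p}_i,N_i)$ and write $N=N_i$. Fix $T$ with $c(T)=0$, and let $z$ be the point with projection $\tilde{\mathbf p}_i$ and $D(z)=T$. The event $Z_i=z$ requires $T\subseteq D(\mathbf p_i)\subseteq N$, so assume $T\subseteq N$. Then $\mathbb P(Z_i=z,Y_i=0)=2^{-|N|}$. By Möbius inversion,

$$
\omega\,\mathbb E\{Y_i\mathbf 1(Z_i=z)\}=2^{-|N|}\sum_{S:\,T\subseteq S\subseteq N}\Lambda(S,T)=2^{-|N|}c(N).
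$$

Also $\mathbb P(Z_i=z)\le1\le2^K\,\mathbb P(Z_i=z,Y_i=0)$. Averaging over $N_i$ given $\tilde{\mathbf p}_i$ proves the first two claims. Inequality (1) follows because $c(N_i)\ge c_i$. ∎

**Proof of Theorem 1.** We use a leave-one-out argument in the style of Barber et al. (2020). The new ingredient is the recursion (8).

Write $\mathbf v_t=(A_t,B_t,R_t)$. Call a triple $(a,b,r)$ of nonnegative integers *admissible* if

$$
\omega(a-b)+\varphi(r+1)\le q(r+1).
$$

Let $g_t(a,b,r)$ be the indicator that $(a,b,r)+\mathbf v_s-\mathbf v_t$ is admissible for $s=t$ and for no $s<t$. The differences $\mathbf v_s-\mathbf v_t$ count labels already revealed, so the function $g_t$ is determined by the first $t$ revealed labels.

The value $g_t(\mathbf v_t)$ indicates that $t$ is the first time at which $\mathbf v_t$ is admissible. Hence

$$
\sum_tg_t(\mathbf v_t)\le1. \tag{6}
$$

If $R_t\ge1$ and $j\le B_t$, the definition of $\tau_j$ gives

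$$
g_t(A_t+j+1,\,B_t-j,\,R_t-1)=\mathbf 1(\tau_j=t). \tag{7}
$$

Define the nonnegative function

$$
h_t(a,b,r)=\frac1\omega\sum_{j=0}^b\frac{b!}{(b-j)!}\,\frac{a!}{(a+j+1)!}\,g_t(a+j+1,b-j,r).
$$

We claim that

$$
\omega\{a\,h_t(a-1,b,r)-b\,h_t(a,b-1,r)\}\le g_t(a,b,r), \tag{8}
$$

where a term with coefficient zero is omitted. If $a=0$, the left side is nonpositive. If $a\ge1$, then

$$
\omega a\,h_t(a-1,b,r)=\sum_{j=0}^b\frac{b!}{(b-j)!}\,\frac{a!}{(a+j)!}\,g_t(a+j,b-j,r).
$$

After a shift of the index, $\omega b\,h_t(a,b-1,r)$ is the same sum over $1\le j\le b$. The difference is the term $j=0$, which proves (8).

Let $\mathbf v_t^{-i}$ be the vector of counts in $\mathcal M_t\setminus\{i\}$, and put

$$
H_i=\sum_{t:\,i\in\mathcal M_t}h_t(\mathbf v_t^{-i}).
$$

The unmasking rule does not use $(Y_i,\mathbf p_i)$ until after it has removed $i$. Therefore $H_i$ is a bounded nonnegative function of $\mathbf Z$, the data of the other features and the external randomness. It vanishes unless $Z_i\in\mathcal R$. By independence and (1),

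$$
\mathbb E\sum_ic_i\mathbf 1(Y_i=0)H_i\le\mathbb E\sum_i\omega Y_iH_i .
$$

By (7), the sum on the left equals $\sum_jw_j\sum_{i\in\widehat{\mathcal S}_j}c_i$. By (8) and (6), the sum on the right satisfies

$$
\sum_i\omega Y_iH_i=\sum_t\omega\{A_th_t(A_t-1,B_t,R_t)-B_th_t(A_t,B_t-1,R_t)\}\le\sum_tg_t(\mathbf v_t)\le1 .\qquad∎
$$

**Proof of Theorem 2.** By Lemma 1, Assumption 1 implies the conditions of Theorem 1. Let $V_j=\sum_{i\in\widehat{\mathcal S}_j}c_i$.

In the randomized version, the probability of $J=j$ given everything except $U$ is at most $q|\widehat{\mathcal S}_j|w_j$. Thus $\mathrm{FDR}_c\le q\,\mathbb E\sum_jw_jV_j\le q$.

In the derandomized version, $V_j$ is nonincreasing in $j$. Whenever $J$ exists, we therefore have

$$
V_J/|\widehat{\mathcal S}_J|\le qV_J\sum_{j\le J}w_j\le q\sum_jw_jV_j .
$$

Taking expectations completes the proof. ∎

**Proof of Corollary 1.** Take $c(N)=|N|$ and condition on the non-null vectors. For these, (1) holds because $c_i=0$ and $Y_i\ge0$.

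For a null feature and a Borel set $E\subseteq[0,1/2)^K$, conditional mirror conservatism implies that the reflection of $E$ in any null coordinate has at least the probability of $E$. These reflections are disjoint, so

$$
|\mathcal S_{0i}|\,\mathbb P(Z_i\in E,Y_i=0)\le\mathbb P(Z_i\in E,Y_i=1).
$$

This is (1), and Theorem 2 applies. ∎

### S.2 Upper bound

**Proof of Theorem 3.** Write $R=|\widehat{\mathcal S}|$ and $\nu=\mathbb ER$. We may assume $\nu\ge n^*$.

Given $(N_i)_{i\le m}$, the data satisfy Assumption 1 with $N_i$ in the role of $\mathcal S_{0i}$. Validity and the definition of $\ell$ give $\mathbb E\bar\ell\le q$, where $\bar\ell=\sum_{i\in\widehat{\mathcal S}}\ell(\mathbf p_i)/(R\vee1)$. Put

$$
Q=(t^*-\bar\ell)_+,\qquad \Gamma'=\sum_i\{t^*-\ell(\mathbf p_i)\}_+ .
$$

Then $Q\le1$, $\mathbb EQ\ge t^*-q$ and $QR\le\Gamma'$. Moreover $\mathbb E\Gamma'=(t^*-q)n^*$ and $\operatorname{var}\Gamma'\le n^*$.

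Let $a=\mathbb E\Gamma'/\nu\le1$ and $X=\Gamma'-aR$. Then $\mathbb EX=0$ and $\mathbb EX^2\le2n^*+2\operatorname{var}R$. We claim that

$$
\nu Q\le a\nu+X+\frac{X^2+4(R-\nu)^2}{\nu}.
$$

If $R\ge\nu/2$, then $\nu Q\le\nu\Gamma'/R=a\nu+X+X(\nu-R)/R$, and the last term is at most $\{X^2+(R-\nu)^2\}/\nu$. If $R<\nu/2$, then $a\nu+X\ge0$ and $\nu Q\le\nu\le4(R-\nu)^2/\nu$. This proves the claim. Taking expectations gives

$$
\nu(t^*-q)\le(t^*-q)n^*+2+6\operatorname{var}(R)/\nu .\qquad∎
$$

### S.3 Bounded regret

Write $n=n^*$. The letter $C$ denotes constants that depend only on $(K,c,q,\eta)$ and may change between occurrences. Let $\mathbb E_Z$ and $\mathbb P_Z$ denote conditioning on $\mathbf Z$.

For $i\in\mathcal M_0$, put $\ell_i=\ell(Z_i)$ and $\rho_i=\mathbb P(Y_i=0\mid Z_i)\in[2^{-K},1]$. If $f$ vanishes outside $\mathcal R$, then $\mathbf 1(Y_i=0)f(Z_i)=f(\mathbf p_i)$. Together with Lemma 1, this gives

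$$
\mathbb E\{\rho_if(Z_i)\}=\mathbb Ef(\mathbf p_i),\qquad \omega\,\mathbb E_ZY_i=\rho_i\ell_i. \tag{9}
$$

Given $\mathbf Z$, renumber $\mathcal M_0$ in the reverse of the unmasking order, so that $\hat\ell_1\le\hat\ell_2\le\cdots$. Let $A(k),B(k),R(k)$ be the counts among the first $k$ features, and put

$$
W(k)=\omega\{A(k)-B(k)\}-qR(k).
$$

Given $\mathbf Z$, the processes $W$ and $R$ have independent increments bounded in absolute value by $\omega$. Their means are

$$
\bar W(k)=\sum_{i\le k}\rho_i(\ell_i-q),\qquad \bar R(k)=\sum_{i\le k}\rho_i .
$$

The set $\widehat{\mathcal S}_j$ consists of the candidates among the first $k_j$ features, where

$$
k_j=\max\{k:W(k)+\varphi(R(k))\le-x_j\},\qquad x_j=\omega(2j+1),
$$

and $k_j=0$ if there is no such $k$.

Let $F(t)=|\{i\in\mathcal M_0:\ell_i\le t\}|$, $I^*=\{i\in\mathcal M_0:\ell_i\le t^*\}$ and $k^*=|I^*|$. Define the $\mathbf Z$-measurable variables

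$$
\varepsilon=\delta+\frac1{\sqrt n}+\frac1n\Big\{\sup_{t\le t^*+\eta}|F(t)-\mathbb EF(t)|+\Big|\sum_{i\in I^*}\rho_i-n\Big|+\Big|\sum_{i\in I^*}\rho_i(\ell_i-q)\Big|\Big\},
$$

$$
\Gamma=\sum_{i\in I^*}\rho_i(t^*-\ell_i).
$$

We have $n\varepsilon^2\ge1$ and $0\le\Gamma\le n(1+\varepsilon)$. By (9) and Assumption 2, $\mathbb E\Gamma=(t^*-q)n$.

Finally, put $\mu=2^{-K}\eta$, $k_\pm=k^*\pm\lfloor\eta^2n/4\rfloor$, and

$$
\sigma(x)=\min\{k\ge k_-:W(k)>-x\}\wedge k_+,\qquad\sigma=\sigma(0).
$$

We compare the procedure with the cut at $\sigma$, which is a stopping time for the forward walk. In the following three lemmas, $\varepsilon_0>0$ is a sufficiently small constant. Their constants $C$ do not grow when $\varepsilon_0$ is decreased. Note that $\varepsilon\le\varepsilon_0$ forces $n\ge\varepsilon_0^{-2}$.

**Lemma 2.** *We have $n\,\mathbb E\varepsilon^2\le C(1+n\,\mathbb E\delta^2)$. If $\varepsilon\le\varepsilon_0$, then $n/2\le k_-\le k_+\le\min(Cn,|\mathcal M_0|)$, and:*

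*(a) $\rho_i(\ell_i-q)\ge\mu$ for all $i\ge k_-$;*

*(b) $|\bar W(k^*)|+|\bar R(k^*)-n|\le Cn\varepsilon$;*

*(c) $\sum_{i\le k}\rho_i(t^*-\ell_i)\ge\Gamma-C\{(k-k^*)^2/n+n\varepsilon^2\}$ for $k_-\le k\le k_+$.*

**Lemma 3.** *If $\varepsilon\le\varepsilon_0$, then*

$$
|\mathbb E_ZW(\sigma)|\le C,\qquad \mathbb E_ZR(\sigma)\ge\frac{\Gamma}{t^*-q}-Cn\varepsilon^2,\qquad\mathbb E_Z\{R(\sigma)-n\}^2\le Cn^2\varepsilon^2 .
$$

**Lemma 4.** *Suppose that $\varepsilon\le\varepsilon_0$. The procedure in Theorem 4(a) satisfies*

$$
\mathbb E_Z\big||\widehat{\mathcal S}|-R(\sigma)\big|\le C,\qquad\mathbb E_Z\{|\widehat{\mathcal S}|-R(\sigma)\}^2\le Cn .
$$

*The procedure in Theorem 4(b) satisfies $\mathbb E_Z\{R(\sigma)-|\widehat{\mathcal S}|\}_+\le C\log^2n$.*

**Proof of Theorem 4.** Consider part (a). If $\varepsilon\le\varepsilon_0$, Lemmas 3 and 4 give

$$
\mathbb E_Z|\widehat{\mathcal S}|\ge\frac{\Gamma}{t^*-q}-Cn\varepsilon^2 .
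$$

If $\varepsilon>\varepsilon_0$, the right side is negative once $C$ is large, since $\Gamma\le n(1+\varepsilon)$. The bound therefore always holds. Taking expectations and using Lemma 2 proves (3).

For (4), let $T(k)$ count the candidates $i\le k$ with $c(N_i)=0$. Each of them has $c_i=0$. Since $\mathbf 1\{c(N_i)=0\}\ge1-c(N_i)$, the $i$th increment of $T$ has conditional mean at least $\rho_i(1-\ell_i)$. When $\varepsilon\le\varepsilon_0$, optional stopping gives

$$
\mathbb E_ZT(\sigma)\ge(1-q)\,\mathbb E_ZR(\sigma)-\mathbb E_ZW(\sigma).
$$

The set $\widehat{\mathcal S}$ consists of the candidates in an initial segment. It thus contains at least $T(\sigma)-\{R(\sigma)-|\widehat{\mathcal S}|\}_+$ features with $c_i=0$. Now (4) follows in the same way as (3). Part (b) follows by using the last bound of Lemma 4 in these two arguments.

For (5), Lemmas 3 and 4 give $\mathbb E_Z(|\widehat{\mathcal S}|-n)^2\le Cn^2\varepsilon^2$ when $\varepsilon\le\varepsilon_0$. For arbitrary $\mathbf Z$, the increments of $\bar W$ are at least $\mu$ outside $I^*$ and at least $-1$ on $I^*$. Hence $\bar W(k)\ge\mu k/2$ for $k\ge4k^*/\mu$, and Hoeffding's inequality gives $\mathbb P_Z\{W(k)\le0\}\le e^{-k/C}$ for such $k$. Therefore

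$$
\mathbb E_Z|\widehat{\mathcal S}|^2\le\mathbb E_Zk_0^2\le C(1+k^*)^2 .
$$

By (9), $\mathbb Ek^*\le2^Kn$, so $k^*\le2^Kn+n\varepsilon$. It follows that $\mathbb E_Z(|\widehat{\mathcal S}|-n)^2\le C(1+n^2\varepsilon^2)$ when $\varepsilon>\varepsilon_0$. Taking expectations proves (5). ∎

**Proof of Lemma 2.** By (9), for $t\le t^*+\eta$ the values and increments of $\mathbb EF(t)$ lie between those of $G$ and those of $2^KG$. In particular, $\mathbb EF(t^*+\eta)\le2^{K+1}n$.

Condition on $F(t^*+\eta)$, apply the Dvoretzky–Kiefer–Wolfowitz inequality, and add the binomial variance of $F(t^*+\eta)$. This bounds the second moment of the supremum in $\varepsilon$ by $Cn$. The other two terms in braces are absolute values of centered sums of $m$ independent variables, and each sum has variance at most $n$. This proves the moment bound.

Now let $\varepsilon\le\varepsilon_0$. Then $n(1-\varepsilon)\le k^*\le(2^K+\varepsilon)n$, so $n/2\le k_-\le k_+\le Cn$. For $0\le u\le\eta$, Assumption 2 gives

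$$
\eta nu-2n\varepsilon\le|F(t^*\pm u)-k^*|\le Cn(u+\varepsilon). \tag{10}
$$

Fix $k\in[k_-,k_+]$ and take $u=(|k-k^*|/n+3\varepsilon)/\eta$. For small $\varepsilon_0$ we have $u':=u+2\delta\le\eta$. By (10),

$$
F(t^*-u)<k<F(t^*+u).
$$

So $k\le|\mathcal M_0|$, and the $k$th smallest of the $\ell_i$ lies in $(t^*-u,t^*+u]$. Order statistics move by at most $\delta$ when each value moves by at most $\delta$. Consequently

$$
\ell_i\le t^*+u'\ \text{ for }i\le k,\qquad \ell_i>t^*-u'\ \text{ for }i\ge k .
$$

Taking $k=k_-$ proves (a), since $t^*-\eta\ge q+\eta$.

Every $i$ in the symmetric difference $[k]\triangle I^*$ has $\ell_i\in(t^*-u',t^*+u']$. By (10), there are at most $Cnu'$ such indices. For $k=k^*$ this number is at most $Cn\varepsilon$, and (b) follows from the definition of $\varepsilon$. Finally,

$$
\Gamma-\sum_{i\le k}\rho_i(t^*-\ell_i)=\sum_{i\in[k]\triangle I^*}\rho_i|t^*-\ell_i|\le Cn(u')^2,
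$$

which proves (c). ∎

**Proof of Lemma 3.** For small $\varepsilon_0$, Lemma 2 gives $\bar W(k_-)\le-n/C$, $\bar R(k_-)\ge n/C$, and $\bar W(k)\ge k/C$ for all $k\ge k_+$. For a sufficiently small constant $\alpha>0$, consider the event

$$
\Omega=\{W(k_-)\le-\alpha n,\quad qR(k_-)\ge3\alpha n,\quad W(k)>0\text{ for all }k\ge k_+\}.
$$

Hoeffding's inequality gives $\mathbb P_Z\{W(k)\le0\}\le e^{-k/C}$ for $k\ge k_+$, and also bounds the failure probabilities of the first two conditions. Thus

$$
\mathbb P_Z(\Omega^c)\le Ce^{-n/C},\qquad\mathbb E_Z\{(k_0\vee k_+)^2\mathbf 1_{\Omega^c}\}\le C. \tag{11}
$$

On $\Omega$ we have $0<W(\sigma)\le\omega$, and always $|W(\sigma)|\le\omega k_+$. This proves the first claim.

Let $M=\max_{k\le k_+}\{|W(k)-\bar W(k)|+|R(k)-\bar R(k)|\}$. Doob's inequality gives $\mathbb E_ZM^2\le Cn$. On $\Omega$, Lemma 2(a) and (b) imply

$$
\mu|\sigma-k^*|\le|\bar W(\sigma)-\bar W(k^*)|\le\omega+M+Cn\varepsilon .
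$$

With (11), this yields $\mathbb E_Z(\sigma-k^*)^2\le Cn^2\varepsilon^2$. The third claim follows because $|R(\sigma)-n|\le M+|\sigma-k^*|+Cn\varepsilon$.

Optional stopping at the bounded time $\sigma$ gives

$$
(t^*-q)\,\mathbb E_ZR(\sigma)=\mathbb E_ZW(\sigma)+\mathbb E_Z\sum_{i\le\sigma}\rho_i(t^*-\ell_i).
$$

By Lemma 2(c), the right side is at least $\Gamma-Cn\varepsilon^2$. This is the second claim. ∎

**Proof of Lemma 4.** We use the event $\Omega$ and the bounds (11).

*Step 1: the stopping points are close together.* For $0\le x\le\alpha n$, let $\bar\sigma(x)=\max\{k:W(k)\le-x\}$. On $\Omega$,

$$
k_-\le\sigma(x)-1\le\bar\sigma(x)<k_+,
$$

and both $\sigma(x)$ and $\bar\sigma(x)$ are nonincreasing in $x$. For $0\le x'\le x\le\alpha n$, put

$$
\Delta(x,x')=\{\bar\sigma(x')-\sigma(x)+2\}\mathbf 1_\Omega .
$$

On $\Omega$, all the points $\sigma(y)$ and $\bar\sigma(y)$ with $x'\le y\le x$ lie in an interval of length $\Delta(x,x')$.

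Let $l\ge1$ be an integer. If $\Delta(x,x')\ge l+2$, then for some $l'\ge l$ the walk gains less than $x-x'$ in the $l'$ steps after $\sigma(x)$. Given the walk up to $\sigma(x)$, these steps are independent and bounded, with means at least $\mu$. Hoeffding's inequality and a sum over $l'$ give

$$
\mathbb P_Z\{\Delta(x,x')\ge l+2\}\le Ce^{-l/C}\qquad\text{for }l\ge2(x-x')/\mu. \tag{12}
$$

In particular, $\mathbb E_Z\Delta(x,x')\le C(1+x-x')$.

*Step 2: the weights telescope.* Put

$$
\beta_j(k)=\prod_{l=0}^{j-1}\frac{\{B(k)-l\}_+}{A(k)+l+1},\qquad s_j=\omega\{A(k_j)-B(k_j)+2j+1\}\,w_j .
$$

When $\tau_j<\infty$, (2) reads $\omega w_j=\beta_j(k_j)/\{A(k_j)+j+1\}$. It follows that

$$
s_j=\beta_j(k_j)-\beta_{j+1}(k_j).
$$

Work on $\Omega$, and let $j_1$ be an integer such that

$$
k_-\le k_j<k_+\quad\text{and}\quad W(k_j)\ge-2\alpha n\qquad\text{for all }j\le j_1. \tag{13}
$$

At each such $k_j$ we have $\omega(A-B)=W+qR\ge\alpha n$ and $A\le Cn$. So $A\ge n/C$ and $B/A\le\gamma$ for a constant $\gamma\in(0,1)$. Each factor of $\beta_j$ is therefore at most $\gamma$ at these points, and it changes by at most $C(k_{j-1}-k_j)/n$ between $k_{j-1}$ and $k_j$. Hence $w_j\le C\gamma^j/n$ for $j\le j_1$, and

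$$
\begin{aligned}
\sum_{j\le j_1}s_j&=1-\beta_{j_1+1}(k_{j_1})+\sum_{j=1}^{j_1}\{\beta_j(k_j)-\beta_j(k_{j-1})\}\\
&\ge1-\gamma^{j_1+1}-\frac Cn\sum_{j=1}^{j_1}j\gamma^{j-1}(k_0-k_j).
\end{aligned} \tag{14}
$$

In both remaining steps we take $j_1=\lceil\log n/\log(1/\gamma)\rceil$, so that $\gamma^{j_1}\le1/n$ and $x_{j_1}\le C\log n$.

*Step 3: the randomized version.* Here $k_j=\bar\sigma(x_j)$ on $\Omega$ for $j\le j_1$. By maximality, $W(k_j)>-x_j-\omega$, so (13) holds since $n$ is large.

Put $\pi_j=qR(k_j)w_j$. The stopping condition gives $\pi_j\ge s_j$, and Step 2 gives $\pi_j\le C\gamma^j$. Write $J=\infty$ if no index is selected. By (14) and Step 1,

$$
\mathbb P_Z(\Omega\cap\{J>j_1\})\le\frac1n+\frac Cn\sum_{j\le j_1}j\gamma^{j-1}\,\mathbb E_Z\Delta(x_j,0)\le\frac Cn .
$$

On $\Omega$, the quantity $\big||\widehat{\mathcal S}|-R(\sigma)\big|$ is at most $k_+\le Cn$. If $J=j\le j_1$, it is at most $\Delta(x_j,0)$. Since $J=j$ has probability at most $\pi_j$ given the data,

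$$
\mathbb E_Z\big\{\big||\widehat{\mathcal S}|-R(\sigma)\big|\mathbf 1_\Omega\big\}\le\sum_{j\le j_1}C\gamma^j\,\mathbb E_Z\Delta(x_j,0)+Cn\cdot\frac Cn\le C .
$$

The second moment on $\Omega$ is at most $Cn$ times this bound. By (11), the contribution of $\Omega^c$ to either moment is at most $C$.

*Step 4: the derandomized version.* On $\Omega$ we have $n/C\le R(k)\le Cn$ for $k\in[k_-,k_+]$. So $\varphi(R(k))$ lies in a deterministic interval $[\varphi_1,\varphi_2]$ with

$$
\varphi_1\ge\tfrac12\log^2n,\qquad\varphi_2\le C\log^2n,\qquad\varphi_2-\varphi_1\le C\log n .
$$

Put $x=x_{j_1}+\varphi_2$, which is at most $\alpha n$ since $n$ is large. For $j\le j_1$, on $\Omega$,

$$
\bar\sigma(x)\le k_j\le\bar\sigma(\varphi_1),\qquad W(k_j)>-x-\omega .
$$

Thus (13) holds. By (11) and (12), with conditional probability at least $1-C/n$, the event $\Omega$ occurs and

$$
k_0-k_{j_1}\le\Delta(x,\varphi_1)\le C\log n .
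$$

Work on this event, and put $r=qR(k_{j_1})\le Cn$. For $j\le j_1$, the stopping condition gives

$$
0<\omega\{A(k_j)-B(k_j)+2j+1\}\le qR(k_j)-\varphi_1\le r-\varphi_1/2 .
$$

Combining this with (14), and using that $n$ is large,

$$
r\sum_{j\le j_1}w_j\ge\frac{r}{r-\varphi_1/2}\sum_{j\le j_1}s_j\ge\Big(1+\frac{\log^2n}{Cn}\Big)\Big(1-\frac{C\log n}{n}\Big)\ge1 .
$$

So $J\le j_1$, and $R(\sigma)-|\widehat{\mathcal S}|\le\Delta(x,0)$. The conditional mean of $\Delta(x,0)$ is at most $C\log^2n$. The complementary event contributes at most $k_+\cdot C/n\le C$. ∎
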